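# Second-Order Coverage of Filtered Conformal Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set calibrated on a single trajectory misses its nominal coverage because its scores are dependent. We compute this error for *filtered conformal ellipsoids*, which calibrate the Mahalanobis scores of a frozen filter. For a contracting filter and $m$ calibration scores, Limmer (2026) bounds the marginal coverage gap at rate $m^{-1/3}$, or $\sqrt{\log m/m}$ under an additional concentration assumption. We replace these bounds by an expansion. If the scores have no ties then, at almost every level, calibrating at rank $k$ gives coverage $(k+b-w)/(m+1)+o(1/m)$. Here $w$ is a warm-up term, and $b$ is the expected excess number of post-calibration scores lying below the test score. Neither mixing nor a conditional density is required. At every level the gap is $O(\log m/m)$, and we construct a filter that attains this rate. Under a bounded conditional density, a smoothed form of the expansion holds at every level with remainder $m^{-3/2}$ up to logarithms. Estimating $b$ from the calibration block then reduces the gap to $o(1/m)$ at almost every level, and to $m^{-4/3}$ up to logarithms where $b$ is Lipschitz.

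## 1 Introduction

A user of a joint prediction set for a sensor network needs to know how often the set contains the next observation. In the construction of Limmer (2026), a frozen filter supplies the centre and shape of an ellipsoid, and the $k$-th smallest of $m$ past Mahalanobis scores supplies its radius. Exchangeable scores without ties would give coverage exactly $k/(m+1)$ (Vovk et al., 2005). The scores of a misspecified filter are generally not exchangeable.

The main validity result of that paper (Theorem 7) bounds the coverage gap by the error of the calibration quantile. Optimising its confidence parameter gives $O(m^{-1/3})$ plus warm-up terms, or $O(\sqrt{\log m/m})$ if a Bernstein inequality is assumed.

Two difficulties stand in the way of a sharp answer. First, the quantile does fluctuate on the scale $m^{-1/2}$, so any faster rate must come from cancellation. Second, a contracting recursion need not be mixing (Andrews, 1984), so its scores cannot be decoupled in total variation. We condition on the test score and expand the law of the *number* of calibration scores below it. Dependence shifts the mean of this count and also changes the slope of its variance. These effects partly cancel, and what remains involves only scores that come after the calibration block.

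**Contributions.**

1. *A coverage expansion for contracting filters.* We identify the $1/m$ term for any test horizon and warm-up length (Theorem 3). The resulting $O(\log m/m)$ bound cannot be improved at exceptional levels (Theorem 4).
2. *A rank correction that beats $1/m$.* The term can be estimated and subtracted using the calibration scores alone (Algorithm 1, Theorem 5).
3. *A link to likelihood training.* For one-step prediction, the term is small on average over levels when the excess Gaussian negative log-likelihood (NLL) is small (Proposition 6).

## 2 Related work

**Coverage under mixing.** Oliveira et al. (2024) obtain root-$m$ bounds, up to logarithms, under geometric $\beta$-mixing. Zheng and Proutiere (2024) treat Markov data. Barber and Pananjady (2026) bound the coverage loss of stationary scores by $\min_\tau\{\tau/(m+1)+2\beta(\tau)\}$, which is $O(\log m/m)$ for geometric decay. This bound is vacuous for non-mixing scores, and it does not determine the sign or size of the error for a given process.

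**Coverage without mixing.** The closest results are those of Zhai, Cheng and Wu (2026a, Theorem 1; see also 2026b). Under summable functional dependence they prove a gap of $O(m^{-1/3})$, and $O(m^{-1/2})$ with a bounded conditional density. They allow slower decay of dependence than we do. In the geometric setting of contracting filters, Theorem 3 replaces both rates by sharp ones.

**The law of coverage.** Ramos et al. (2026) compare calibration-conditional coverage with a Beta law. Noonan (2026) studies its fluctuations for independent clusters and notes that the indicator correlation does not determine its mean. We know of no earlier formula for the $1/m$ term in a time series with a dependent test point.

**Higher-order methods.** Estimating and removing a $1/m$ coverage term is classical in parametric prediction (Cox, 1975; Beran, 1990). Lahiri and Sun (2009) analyse dependent sample quantiles through indicator counts. Our proof also uses the conditional factorisation idea of Götze and Hipp (1983), the martingale decomposition of Gordin (1969), and a cumulant inequality of Féray, Méliot and Nikeghbali (2016).

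## 3 Preliminaries

**Sequence model.** The filter emits $(\hat Y_{t|t-1},\hat\Sigma_{t|t-1})$, and the root score is $\|\hat\Sigma_{t|t-1}^{-1/2}(Y_t-\hat Y_{t|t-1})\|_2$. Data and filter are driven by i.i.d. innovations $(\xi_t)_{t\in\mathbb Z}$ in a standard Borel space, and $\mathcal F_t=\sigma(\xi_i:i\le t)$. We distinguish two score sequences:

- the *stationary* scores $S_t=s(\xi_t,\xi_{t-1},\dots)$, with CDF $G$;
- the *deployed* scores $S_t^\circ$, $t\ge1$, which are functions of $(H_0,\xi_1,\dots,\xi_t)$ for an initial state $H_0$ independent of $(\xi_i)_{i\ge1}$.

Calibration uses times $t_0,\dots,n$, with $m=n-t_0+1$. The test time is $T=n+h$, with $h\ge1$. The ellipsoid whose radius is the $k$-th calibration order statistic has coverage
$$\operatorname{cov}(k)=\mathbb P\{S_T^\circ\le S^\circ_{(k)}\}.$$
We write $p=1-\alpha$. The usual conformal rank is $k_\alpha=\lceil(m+1)p\rceil$.

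**Uniform scale.** Fix an interval $[s_-,s_+]$ on which $G$ is continuous, with $p_-:=G(s_-)<p<p_+:=G(s_+)$. Append to each $\xi_t$ two independent uniform variables $V_t,V_t'$, and set
$$U_t=\begin{cases}p_-V_t,&S_t\le s_-,\\ G(S_t),&s_-<S_t\le s_+,\\ p_++(1-p_+)V_t,&S_t>s_+.\end{cases}$$
Then $U_t$ is uniform on $[0,1]$, and its truncation to $[p_-,p_+]$ is a nondecreasing function of $S_t$. Define $U_t^\circ$ from $S_t^\circ$ by the same formula.

**Rank response.** For $j\ne0$ let $\beta_j(u)=\mathbb P(U_j\le u\mid U_0=u)-u$. The *rank response* and the *warm-up term* are
$$b_h(u)=\sum_{j>-h,\ j\ne0}\beta_j(u),\qquad w_{t_0}(u)=\sum_{t\ge t_0}\{\mathbb P(U_t^\circ\le u)-u\}.\tag{1}$$
For one-step prediction and $s\in(s_-,s_+)$, this reads
$$b_1(G(s))=\sum_{j\ge1}\{\mathbb P(S_j\le s\mid S_0=s)-G(s)\}.$$

**Notation.** Constants may depend on the process and on $p$, but not on $m$ or $k$. The symbol $\tilde O$ hides a fixed power of $\log m$. All estimates are for sufficiently large $m$.

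## 4 Rank-corrected filtered conformal prediction

To estimate $b_h(p)$, we take the calibration scores near the threshold and count how many of their temporal neighbours lie below them. Algorithm 1 subtracts this estimate from the conformal rank.

> **Algorithm 1: Rank-corrected filtered split-conformal prediction**
>
> *Input:* scores $S^\circ_{t_0},\dots,S^\circ_n$, level $p$, horizon $h$.
>
> 1. Set $L=\lceil\log^2m\rceil$ and $k_\pm=\lfloor mp\pm m^{2/3}\rfloor$.
> 2. Set $\mathcal I=\{i:\ t_0+h\le i\le n-L,\ S^\circ_{(k_-)}\le S_i^\circ\le S^\circ_{(k_+)}\}$.
> 3. Compute, with $\hat b=0$ if $\mathcal I$ is empty,
> $$\hat b=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\ \sum_{-h<j\le L,\ j\ne0}\big(\mathbf 1\{S^\circ_{i+j}\le S^\circ_i\}-p\big).$$
> 4. Draw an independent uniform $V$ and set $\hat k=\lfloor(m+1)p-\hat b+V\rfloor$.
> 5. Emit the ellipsoid of radius $S^\circ_{(\hat k)}$. All ranks are clipped to $[1,m]$.

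For fixed $h$, the rank moves by only $O(\log^2m)$ positions. No additional data are held out.

## 5 Theory

**Theory map.** Contraction allows the scores to be approximated by a process with logarithmic memory. An Edgeworth expansion for that process, integrated over the test score, gives Theorem 3. Theorems 4 and 5 follow by evaluating and estimating its leading term. Table 1 lists the hypotheses, and Appendix A contains the proofs.

**Table 1: Assumption summary.** Every row uses Assumption 1.

| Result | Additional hypothesis | Levels | Conclusion |
|---|---|---|---|
| Thm. 3, Part I | none | all | gap $O(\log m/m)$ |
| Thm. 3, Part II | Assumption 2 | all | expansion with remainder $\tilde O(m^{-3/2})$ |
| Thm. 3, Part III | no ties | almost all | exact $1/m$ coefficient |
| Thm. 5 | Assumption 2 | almost all | corrected gap $o(1/m)$ |
| Thm. 5 | Assumption 2 | where $b_h$ is Lipschitz | corrected gap $\tilde O(m^{-4/3})$ |

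### 5.1 From contraction to a coverage expansion

Let $S_t^*$ be $S_t$ with $(\xi_i)_{i\le0}$ replaced by an independent copy.

**Assumption 1 (Contracting scores).**
*(A1) Forgetting.* For some $C_0<\infty$ and $\rho\in(0,1)$, and all $t\ge1$,
$$\mathbb E|S_t-S_t^*|+\mathbb E|S_t-S_t^\circ|\le C_0\rho^t.$$
*(A2) Local regularity.* $G$ is Lipschitz on a neighbourhood of $[s_-,s_+]$.

This follows from the standing root-score hypotheses (C1)–(C4) behind Theorem 7 of Limmer (2026). Mean contraction and first moments give a causal stationary solution (Wu and Shao, 2004). Root-score stability then gives (A1), and the upper density bound gives (A2).

**Assumption 2 (Bounded conditional density).** There is $B<\infty$ such that $\mathbb P(U_1\in J\mid\mathcal F_0)\le B|J|$ a.s. for every interval $J\subset(p_-,p_+)$.

It suffices that, on $[s_-,s_+]$, the conditional density of $S_1$ is bounded above and the density of $G$ is bounded below. This is the condition under which Zhai et al. (2026a) obtain $O(m^{-1/2})$.

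Put $r=\rho^{1/4}$ and $\tau=\lceil10\log m/\log(1/r)\rceil$. Let $\sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(\mathbf 1\{U_0\le p\},\mathbf 1\{U_j\le p\})$, and let $\varphi_m$ be the density of $\mathcal N(p,\sigma^2/m)$. The smoothed response and the near-tie mass are
$$\Theta_m=\int_0^1(b_h-w_{t_0})\,\varphi_m,\qquad \nu_m=\sum_{0<|j|<\tau}\mathbb E\big[\varphi_m(U_0)\mathbf 1\{|U_j-U_0|\le m^{-3}\}\big].$$

Finally, let $U'$ be $U$ with $\xi_0$ alone resampled, and set
$$\Delta(u)=\sum_{t\ge0}\big(\mathbf 1\{U_t\le u\}-\mathbf 1\{U'_t\le u\}\big).$$
The *span* $q$ is the greatest common divisor of the values that $\Delta(p)$ takes with positive probability. Lemmas 7 and 8 show that these objects are well defined under Assumption 1, with $\sigma>0$ and $q\ge1$.

**Theorem 3 (Coverage expansion).** *Let Assumption 1 hold, and let $k$ be an integer with $|k-mp|\le\log^2m$.*

*Part I (every level). Uniformly in $t_0\ge1$ and $h\ge1$,*
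$$\Big|\operatorname{cov}(k)-\frac{k+\Theta_m}{m+1}\Big|\le\frac{q-1+4\nu_m}{2m}+\tilde O(m^{-3/2}).\tag{2}$$
*Both $\Theta_m$ and $\nu_m$ are $O(\log m)$. In particular, $\operatorname{cov}(k_\alpha)=1-\alpha+O(\log m/m)$.*

*Part II (bounded conditional density). If Assumption 2 also holds then, uniformly in $t_0$ and $h$,*
$$\operatorname{cov}(k)=\frac{k+\Theta_m}{m+1}+\tilde O(m^{-3/2}).\tag{3}$$

*Part III (exact coefficient). Suppose instead only that $\mathbb P(S_0=S_j)=0$ for all $j\ge1$, and fix $t_0$ and $h$. For Lebesgue-almost every $p\in(p_-,p_+)$,*
$$\operatorname{cov}(k)=\frac{k+b_h(p)-w_{t_0}(p)}{m+1}+o(1/m).\tag{4}$$

Dependence therefore acts as a shift of the rank. For $h=1$, the shift is determined by the scores that *follow* a score at the threshold, although every calibration score precedes the test point.

### 5.2 Exceptional levels

**Theorem 4 (The logarithm is necessary).** *For each $\alpha\in(0,1)$ there are an i.i.d. data process and a frozen filter, satisfying Assumptions 1 and 2, with the following property. For some $c>0$, any fixed $t_0$ and $h$, and all large $m$,*
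$$\operatorname{cov}(k_\alpha)\le1-\alpha-c\,\frac{\log m}{m}.$$

The process does not depend on $m$. Thus the rate in Part I is sharp, and the exceptional set in Part III cannot be removed.

### 5.3 Validity of the corrected ellipsoid

**Theorem 5 (Coverage error below $1/m$).** *Let Assumptions 1 and 2 hold, fix $h$, and take $t_0\ge\log^2m$. If $p$ is a Lebesgue point of $b_h$, as almost every $p$ is, then Algorithm 1 has coverage*
$$1-\alpha+o(1/m).$$
*If $|b_h(u)-b_h(p)|\le C|u-p|$ near $p$, its coverage is $1-\alpha+\tilde O(m^{-4/3})$.*

### 5.4 Excess NLL controls the coefficient

Let $\varepsilon_{\rm NLL}$ be the expected Kullback–Leibler divergence $\mathrm{KL}(P_t^\star\|Q_t)$. Here $P_t^\star$ is the law of $Y_t$ given the observable past, and $Q_t$ is the Gaussian law emitted by the stationary filter. Under Gaussian oracle realisability, $\varepsilon_{\rm NLL}$ is the excess NLL.

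**Proposition 6.** *Under Assumption 1, with $C$ depending only on the constants in that assumption,*
$$\int_{p_-}^{p_+}|b_1(u)|\,du\le C\sqrt{\varepsilon_{\rm NLL}}\,\log(e+1/\varepsilon_{\rm NLL}).$$

## 6 Examples

**A misspecified linear filter.** Suppose that the scalar residuals form a causal Gaussian ARMA process with autocorrelations $\varrho_j$, and that the emitted variance is constant. Assumptions 1 and 2 hold. Put $z=\Phi^{-1}(1-\alpha/2)$ and $a_j=\sqrt{(1-\varrho_j)/(1+\varrho_j)}$. Gaussian conditioning gives
$$b_1(p)=\sum_{j\ge1}\{\Phi(za_j)+\Phi(z/a_j)-2\Phi(z)\}.$$
This function is locally Lipschitz, so the rate $\tilde O(m^{-4/3})$ of Theorem 5 applies.

The derivative of $x\mapsto\Phi(ze^x)+\Phi(ze^{-x})$ has the sign of $2x-z^2\sinh2x$. Hence, for $z\ge1$, every lag with $\varrho_j\ne0$ lowers coverage, whatever the sign of the correlation. Taking $\varrho_j=(1-j/(t+1))_+$ gives the exact constant for the moving-average experiment of Barber and Pananjady (2026).

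**A non-mixing recursion.** Let $S_t=(S_{t-1}+\xi_t)/2$ with fair bits $\xi_t$. The scores are uniform and have no ties, but they are not strongly mixing and have no conditional density. Given $S_0=u$, the variable $2^jS_j-u$ is uniform on $\{0,\dots,2^j-1\}$. Part III therefore applies with
$$b_1(u)=\sum_{j\ge1}2^{-j}\big\{1-u-\operatorname{frac}\big((2^j-1)u\big)\big\}.$$

## 7 Discussion and limitations

**Main takeaway.** For a contracting filter, the leading effect of dependence on marginal coverage is a shift of the conformal rank. The shift is determined by the bivariate laws of the scores and can be estimated.

**Theory and validity.** The results are asymptotic and marginal. Coverage conditional on the calibration block still fluctuates. We assume contraction under common i.i.d. noise and do not derive it from training. Polynomially decaying dependence and distribution drift are not covered. We do not claim that the exponent $4/3$ is optimal, and we report no experiments.

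## Appendix A: Full proofs

### A.1 Coupling and non-degeneracy

If $U$ is uniform and $\mathbb E|U-Z|\le\epsilon$, then for any $u$,
$$\mathbb P\big(\mathbf 1\{U\le u\}\ne\mathbf 1\{Z\le u\}\big)\le\mathbb P(|U-Z|>\sqrt\epsilon)+\mathbb P(|U-u|\le\sqrt\epsilon)\le3\sqrt\epsilon.\tag{5}$$
The same holds for indicators with strict inequalities, and for random $u$ independent of $U$.

**Lemma 7 (Couplings).** *Under Assumption 1:*

*(a) If $U^\dagger$ is obtained by resampling any subset of $(\xi_i)_{i\le0}$, then $\mathbb E|U_t-U_t^\dagger|+\mathbb E|U_t-U_t^\circ|\le Cr^{2t}$ for $t\ge1$.*

*(b) The variables $\omega_j=\sup_{u\in[0,1]}|\mathbb P(U_j\le u\mid\mathcal F_0)-u|$ satisfy $\mathbb E\omega_j\le Cr^j$.*

*(c) There is a stationary sequence $\tilde U_t=g_\tau(\xi_{t-\tau+1},\dots,\xi_t)$ with uniform marginals and $\mathbb E|\tilde U_t-U_t|\le Cr^\tau\le Cm^{-10}$.*

*Proof.* (a) Put $\epsilon=C_0\rho^t$. Outside an event of probability $O(\sqrt\epsilon)$, we have $|S_t-S_t^*|\le\sqrt\epsilon$ and $|S_t-s_\pm|>\sqrt\epsilon$. In that case $|U_t-U_t^*|\le C\sqrt\epsilon$. The same argument applies to $U_t^\circ$. For $U^\dagger$, compare both $U_t$ and $U_t^\dagger$ with a version that uses a third independent past.

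(b) Given $\mathcal F_0$, the variable $U_j^*$ is uniform. Apply (5) conditionally, then use Jensen's inequality.

(c) Let $\bar U_t=\mathbb E[U_t\mid\xi_{t-\tau+1},\dots,\xi_t]$, with CDF $\bar F$. By (a) and Jensen's inequality, $\mathbb E|\bar U_t-U_t|\le Cr^{2\tau}$. By (5), $\sup_{[0,1]}|\bar F(u)-u|\le Cr^\tau$. Take $\tilde U_t=(1-V'_t)\bar F(\bar U_t-)+V'_t\bar F(\bar U_t)$, which is uniform. ∎

In particular, $\|\beta_j\|_1\le Cr^j$ for $j\ge1$, so $b_h\in L^1$. Also $|w_{t_0}|\le Cr^{t_0}$, and the series defining $\Delta(u)$ and $\sigma^2$ converge absolutely.

**Lemma 8 (Non-degeneracy).** *Under Assumption 1, $\sigma^2>0$ and $\mathbb P(\Delta(p)\ne0)>0$.*

Positivity of $\sigma^2$ also appears in Zhai et al. (2026a, Proposition 4).

*Proof.* Let $I_t=\mathbf 1\{U_t\le p\}-p$ and $g_t=\sum_{j\ge1}\mathbb E[I_{t+j}\mid\mathcal F_t]$. The series converges in $L^2$ by Lemma 7(b). Then $D_t=I_t+g_t-g_{t-1}$ is a stationary martingale difference sequence, $\sigma^2=\mathbb ED_0^2$, and $D_0=\mathbb E[\Delta(p)\mid\mathcal F_0]$. It suffices to rule out $D_0=0$ a.s.

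In that case $\zeta_t=e^{2\pi\mathrm i g_t}$ satisfies $\zeta_t=e^{2\pi\mathrm i p}\zeta_{t-1}$. Stationarity forces $\mathbb E\zeta_0=0$. But $\zeta_0$ is $\mathcal F_{-t}$-measurable for every $t$, so it is constant by the zero–one law. This contradicts $|\zeta_0|=1$. ∎

### A.2 Proof of Theorem 3, Parts I and II

Set $\eta=m^{-4}$, $\delta=\tau^2/\sqrt m$ and $W=[p-\delta,p+\delta]$.

**Step 1: reduction to finite memory.** Let $X_i=U_i^\circ$ for the first $\tau$ calibration times, and $X_i=\tilde U_i$ for the others. By Lemma 7 and Markov's inequality, with probability $1-O(m^{-5})$,
$$\max_i|X_i-U_i^\circ|\le2\eta,\qquad|\tilde U_T-U_T^\circ|\le2\eta.$$

Let $\mathbb P_u$ be the conditional law given $\tilde U_T=u$. This conditioning changes only the law of $(\xi_{T-\tau+1},\dots,\xi_T)$. Treat that block as one independent coordinate, and treat $(H_0,\xi_1,\dots,\xi_{t_0+\tau-1})$ as another. Then $X_i$ and $X_j$ share no coordinate when $|i-j|\ge2\tau$. So the graph joining indices at distance less than $2\tau$ is a dependency graph, under $\mathbb P$ and under every $\mathbb P_u$. All but $2\tau$ of the $X_i$ are uniform under these laws.

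Apply Hoeffding's inequality on each residue class modulo $2\tau$. It shows that the number of $X_i$ below any given level is within $m\delta/3$ of its mean with probability $1-O(m^{-10})$.

Hence $U^\circ_{(k)}\in(p_-,p_+)$ with probability $1-O(m^{-5})$. On that event, $U_T^\circ<U_{(k)}^\circ$ implies coverage, and coverage implies $U_T^\circ\le U^\circ_{(k)}$. Therefore
$$\Pi(5\eta)-O(m^{-5})\le\operatorname{cov}(k)\le\Pi(-5\eta)+O(m^{-5}),\tag{6}$$
where
$$\Pi(\gamma)=\mathbb P(\tilde U_T+\gamma\le X_{(k)})=\int_0^1\mathbb P_u(K_u\le k-1)\,du,\qquad K_u=\sum_i\mathbf 1\{X_i<u+\gamma\}.$$
Fix $\gamma=\pm5\eta$. For $u\notin W$, the integrand is $\mathbf 1\{u<p\}+O(m^{-10})$.

**Step 2: cumulants.** We use the following inequality (Féray et al., 2016, Chapter 9). If $m$ variables bounded by $1$ have a dependency graph of maximal degree $D$, then the $l$-th cumulant of their sum is at most $2^{l-1}l^{l-2}m(D+1)^{l-1}$ in absolute value. The cumulants $\kappa_l$ of $K_u$ under $\mathbb P_u$ thus satisfy
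$$|\kappa_l|\le m\,l^{l-2}(8\tau)^{l-1}.\tag{7}$$
Define
$$\tilde a(u)=\sum_{h\le j<\tau}\{\mathbb P(\tilde U_{-j}<u+\gamma\mid\tilde U_0=u)-u\},\qquad\tilde w(u)=\sum_{t=t_0}^{t_0+\tau-1}\{\mathbb P(U_t^\circ<u+\gamma)-u\},$$
$$v(u)=\sum_{|j|<\tau}\{\mathbb P(\tilde U_0\le u,\tilde U_j\le u)-u^2\}.$$
Then $|\tilde a|,|\tilde w|\le\tau$, and $v$ is $4\tau$-Lipschitz. Lemma 7 and (5) give $v(p)=\sigma^2+O(1/m)$.

Expand $\kappa_2$ and $\kappa_3$ into joint cumulants of indicators. Only tuples connected in the dependency graph contribute. At most $O(\tau^2)$ such pairs and $O(\tau^3)$ such triples touch the first or last $\tau$ indices. The other tuples have the stationary law of $\tilde U$, and each of their joint cumulants is $O(1)$-Lipschitz in the level. Uniformly on $W$, it follows that
$$\kappa_1=mu+\tilde a(u)+\tilde w(u)+O(m\eta),\quad\kappa_2=mv(u)+O(\tau^2),\quad\kappa_3=m\mu_3+O(m\tau^2\delta),\tag{8}$$
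where $\mu_3=O(\tau^2)$ does not depend on $u$. In particular, $\kappa_2\sim m\sigma^2$.

Let $\chi_u(\theta)=\mathbb E_ue^{\mathrm i\theta K_u}$ and $\psi_u(\theta)=e^{\mathrm i\theta\kappa_1-\theta^2\kappa_2/2}(1-\mathrm i\theta^3\kappa_3/6)$. By (7), the cumulant series converges for $|\theta|<1/(8e\tau)$, and
$$\chi_u(\theta)=\psi_u(\theta)+O(m\tau^3\theta^4+m^2\tau^4\theta^6),\qquad|\theta|\le\delta.\tag{9}$$

**Step 3: high frequencies.** For $\ell\in\{1,\tau\}$, let $\tilde U^\dagger$ be $\tilde U$ with $\xi_{-\ell+1},\dots,\xi_0$ resampled. Put
$$\Delta_\ell(u)=\sum_t\big(\mathbf 1\{\tilde U_t<u+\gamma\}-\mathbf 1\{\tilde U_t^\dagger<u+\gamma\}\big),\qquad d_\ell(\theta,u)=1-\mathbb E\cos(\theta\Delta_\ell(u)).$$

Choose $M\ge m/(4\tau)$ blocks of $\ell$ consecutive innovations inside the calibration period. Space their right endpoints $3\tau$ apart and at least $4\tau$ from both ends. Condition on all other coordinates. Then $K_u$ is a constant plus $M$ independent terms, each being the sum of the indicators that involve one block.

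The conditional characteristic functions of these terms depend on disjoint sets of innovations, so they are themselves independent. Each has mean squared modulus $1-d_\ell(\theta,u)$. By Cauchy–Schwarz,
$$|\chi_u(\theta)|\le(1-d_\ell(\theta,u))^{M/2}\le\exp\{-m\,d_\ell(\theta,u)/(8\tau)\}.\tag{10}$$

By Lemma 8, finitely many atoms $n_1,\dots,n_R$ of $\Delta(p)$ have greatest common divisor $q$. By Lemma 7 and (5), $\mathbb P(\Delta_1(u)\ne\Delta(p))=O(\tau\delta)\to0$ uniformly on $W$. Hence
$$d_1(\theta,u)\ge c\sum_{i\le R}(1-\cos n_i\theta)\ge c'\operatorname{dist}(\theta,2\pi\mathbb Z/q)^2.$$
The last inequality holds because the periodic sum vanishes exactly on $2\pi\mathbb Z/q$, with positive second derivative there. By (10),
$$|\chi_u(\theta)|=O(m^{-10})\quad\text{if }u\in W\text{ and }\operatorname{dist}(\theta,2\pi\mathbb Z/q)\ge\delta.\tag{11}$$

**Step 4: the remaining frequencies under Assumption 2.** This step is used only for Part II. We show that, uniformly for $\pi/q\le|\theta|\le\pi$,
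$$\int_W|\chi_u(\theta)|\,du=\tilde O(1/m).\tag{12}$$
Take $\ell=\tau$ and $u<u'$ in $W$ with $\epsilon:=u'-u\ge m^{-2}$. With $J=[u+\gamma,u'+\gamma)$,
$$\Delta_\tau(u')-\Delta_\tau(u)=\sum_{|t|<\tau}\big(\mathbf 1\{\tilde U_t\in J\}-\mathbf 1\{\tilde U_t^\dagger\in J\}\big).$$
The variable $\tilde U_0$ is independent of $\tilde U^\dagger$. For $t\ne0$, Assumption 2 and Lemma 7(c) give
$$\mathbb P(\tilde U_0\in J,\tilde U_t\in J)\le B(\epsilon+2\eta)^2+Cm^{-6}\le C\epsilon^2.$$
So with probability at least $\epsilon-C\tau\epsilon^2\ge\epsilon/2$, the only variable in the sum that lies in $J$ is $\tilde U_0$. The sum then equals $1$. Consequently
$$\tfrac\epsilon2|e^{\mathrm i\theta}-1|^2\le\mathbb E\big|e^{\mathrm i\theta\Delta_\tau(u')}-e^{\mathrm i\theta\Delta_\tau(u)}\big|^2\le4d_\tau(\theta,u)+4d_\tau(\theta,u').$$
The set $\{u\in W:d_\tau(\theta,u)\le\tau^3/m\}$ therefore has diameter $O(\tau^3/m)$. Off this set, (10) gives $|\chi_u(\theta)|\le e^{-\tau^2/8}$. This proves (12).

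**Step 5: Edgeworth expansion.** For Part I, let $\Lambda$ be an independent uniform variable on $\{0,\dots,q-1\}$. For Part II, let $\Lambda=0$. Put $\lambda=\mathbb E\Lambda$ and $K'_u=K_u+\Lambda-\lambda$. Then
$$\mathbb P_u(K_u'<k-\tfrac12-\lambda)\le\mathbb P_u(K_u\le k-1)\le\mathbb P_u(K'_u<k-\tfrac12+\lambda).\tag{13}$$
Fix $z=k-\frac12\pm\lambda$ and let $x=(z-\kappa_1)/\sqrt{\kappa_2}$. With $\varphi$ the standard normal density, define $\mathcal E(u)$ by
$$\mathbb P_u(K'_u<z)=\Phi(x)+\frac{\kappa_3}{6\kappa_2^{3/2}}(1-x^2)\varphi(x)+\mathcal E(u).\tag{14}$$

Write $A(\theta)=\mathbb Ee^{\mathrm i\theta(\Lambda-\lambda)}$. For $z'\in z-\mathbb N$, lattice Fourier inversion gives
$$\mathbb P_u(z'<K_u'<z)=\frac1{2\pi}\int_{-\pi}^\pi\chi_u(\theta)A(\theta)\,\frac{e^{-\mathrm i\theta z'}-e^{-\mathrm i\theta z}}{2\mathrm i\sin(\theta/2)}\,d\theta.$$
The $z$-derivative of the main term in (14) has Fourier transform $\psi_u$. Inverting it on the real line and letting $z'\to-\infty$ gives
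$$\pi|\mathcal E(u)|\le\int_{-\pi}^\pi\Big|\frac{\chi_u(\theta)A(\theta)}{2\sin(\theta/2)}-\frac{\psi_u(\theta)}\theta\Big|\,d\theta+\int_{|\theta|>\pi}\Big|\frac{\psi_u(\theta)}\theta\Big|\,d\theta.$$
For $u\in W$, we bound three contributions.

- The range $|\theta|\le\delta$ contributes $\tilde O(1/m)$, by (9) and $A(\theta)=1+O(\theta^2)$.
- The $\psi_u$ term on $|\theta|>\delta$ is negligible because $\kappa_2\sim m\sigma^2$. So is the $\chi_u$ term on the range covered by (11).
- There remain the $\delta$-neighbourhoods of the nonzero multiples of $2\pi/q$ in $[-\pi,\pi]$. In Part I, $A$ vanishes at these multiples, so they contribute $O(\delta^2)$. In Part II, (12) shows that their contribution integrates over $W$ to $\tilde O(\delta/m)$.

In both cases,
$$\int_W|\mathcal E(u)|\,du=\tilde O(m^{-3/2}).\tag{15}$$

**Step 6: integration over the test score.** Let $y=(z-mu)/(\sigma\sqrt m)$. It is $\tilde O(1)$ on $W$, and $|y|\ge c\tau^2$ at the endpoints of $W$. By (8) and Taylor's formula, the main term in (14) is
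$$\Phi(y)+\varphi(y)\Big[-\frac{\tilde a(u)+\tilde w(u)}{\sigma\sqrt m}-\frac{y\{v(u)-v(p)\}}{2\sigma^2}+\frac{\mu_3(1-y^2)}{6\sigma^3\sqrt m}\Big]+\tilde O(1/m).$$
Let $f(u)=\sqrt m\,\varphi(y)/\sigma$ be the $\mathcal N(z/m,\sigma^2/m)$ density, so that $f'(u)=m\,y\varphi(y)/\sigma^2$. Up to negligible Gaussian tails, the four terms integrate as follows.

- The term $\Phi(y)$, together with the range $u<p-\delta$, gives $z/m$.
- The mean correction gives $-m^{-1}\int(\tilde a+\tilde w)f$.
- The variance correction gives $-(2m)^{-1}\int(v-v(p))f'=(2m)^{-1}\int v'f$.
- The skewness correction gives zero, because $\int(1-y^2)\varphi(y)\,dy=0$.

The functions $v'$, $\tilde a$ and $\tilde w$ are $O(\tau)$, and $\|f-\varphi_m\|_1=\tilde O(m^{-1/2})$. We may therefore replace $f$ by $\varphi_m$. With (13) and (15), this yields
$$\Big|\Pi(\gamma)-\frac1m\Big[k-\frac12+\int_0^1\Big(\frac{v'}2-\tilde a-\tilde w\Big)\varphi_m\Big]\Big|\le\frac\lambda m+\tilde O(m^{-3/2}).\tag{16}$$

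**Step 7: cancellation.** Split the law of $\max(\tilde U_0,\tilde U_j)$ according to whether $\tilde U_j\le\tilde U_0$. By stationarity, for almost every $u$,
$$\frac{v'(u)}2=\frac12-u+\sum_{j=1}^{\tau-1}\big\{\mathbb P(\tilde U_j\le u\mid\tilde U_0=u)+\mathbb P(\tilde U_{-j}<u\mid\tilde U_0=u)-2u\big\}.\tag{17}$$
After integration against $\varphi_m$, each centred lag-$j$ term in (17) or in $\tilde a$ has the form
$$\mathbb E\big[\varphi_m(\tilde U_0)(\mathbf 1\{\tilde U_j\prec\tilde U_0+\gamma'\}-\tilde U_0)\big],$$
where $\prec$ is $<$ or $\le$, and $|\gamma'|\le5\eta$.

Outside an event of probability $O(m^{-6})$, this indicator equals $\mathbf 1\{U_j\le U_0\}$ unless $|U_j-U_0|\le7\eta\le m^{-3}$. Also, $\varphi_m$ is $O(m)$-Lipschitz and bounded by $O(\sqrt m)$. So the term differs from $\int\beta_j\varphi_m$ by at most the $j$-th summand of $\nu_m$, plus $O(m^{-3})$. Each lag occurs at most twice. The lags $j\le-h$ occur with opposite signs and cancel.

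For $|j|\ge\tau$, write $\int\beta_j\varphi_m=\mathbb E[\varphi_m(U_0)(\mathbf 1\{U_j\le U_0\}-U_0)]$. Use Lemma 7(a) to replace the later of $U_0,U_j$ by a copy independent of the earlier one. The expectation then vanishes, so (5) gives $|\int\beta_j\varphi_m|\le Cm\,r^{|j|}$. These lags contribute $O(m^{-9})$ in total.

Finally, $\int\tilde w\varphi_m=\int w_{t_0}\varphi_m+O(\tau m^{-3})$, since the shift $\gamma$ costs $O(\tau\sqrt m\,\eta)$ and the omitted tail is $O(r^\tau)$. Altogether,
$$\Big|\int_0^1\Big(\frac{v'}2-\tilde a-\tilde w\Big)\varphi_m-\Big(\frac12-p+\Theta_m\Big)\Big|\le2\nu_m+O(\tau m^{-3}).\tag{18}$$

**Step 8: conclusion.** We have $\nu_m\le2\tau$, and $|\Theta_m|\le2\tau+O(1)$ by the tail bound in Step 7. Hence
$$\frac{k-p+\Theta_m}m=\frac{k+\Theta_m}{m+1}+\tilde O(m^{-2}).$$
Combining (6), (16) and (18), with $\lambda=(q-1)/2$, proves (2).

By stationarity and the Lipschitz bound on $\varphi_m$, the summands of $\nu_m$ at $j$ and $-j$ differ by $O(m^{-2})$. Under Assumption 2, those with $j>0$ are $O(m^{-3})$. So $\nu_m=O(\tau m^{-2})$, and taking $\lambda=0$ proves (3). None of the constants depends on $t_0$ or $h$. ∎

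### A.3 Proof of Theorem 3, Part III

By (2), it suffices to show that, for almost every $p$, we have $\Theta_m\to b_h(p)-w_{t_0}(p)$, $\nu_m\to0$ and $q=1$.

**Step 1: good levels.** The $U_t$ have no ties, because the $S_t$ have none, the $V_t$ are independent and continuous, and $G$ has only countably many flat values. Put
$$\pi_{j,\epsilon}(u)=\mathbb P(|U_j-U_0|\le\epsilon\mid U_0=u),\qquad M_\epsilon(u)=\sum_{j\ge1}\min\{\pi_{j,\epsilon}(u),\,2\mathbb E[\omega_j\mid U_0=u]\}.$$
By Lemma 7(b), $M_\epsilon\in L^1$. By dominated convergence, $M_\epsilon\downarrow0$ almost everywhere as $\epsilon\downarrow0$. Since $\pi_{j,\epsilon}(u)\le2\epsilon+2\mathbb E[\omega_j\mid U_0=u]$, for every $\ell$ we have
$$\sum_{j=1}^\ell\pi_{j,\epsilon}\le2\ell\epsilon+M_\epsilon.\tag{19}$$

Call $p$ *good* if it is a Lebesgue point of $b_h$, $w_{t_0}$ and every $M_{1/i}$, and if $M_{1/i}(p)\to0$. Almost every $p$ is good.

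Gaussian averages of an integrable function converge at its Lebesgue points. At a good level, therefore, $\Theta_m\to b_h(p)-w_{t_0}(p)$. Moreover, (19) and the comparison of lags $\pm j$ in Step 8 of A.2 give $\limsup_m\nu_m\le2M_{1/i}(p)$ for every $i$. Hence $\nu_m\to0$.

**Step 2: the span.** For an integer $d\ge2$, let $E_d=\{u:\Delta(u)\in d\mathbb Z\text{ a.s.}\}$. We show that each good point of $E_d$ is isolated in $E_d$. It follows that only countably many good levels have $q\ge2$.

Suppose that $p\in E_d$ is good and that there are points $u\in E_d$ with $0<\epsilon=|u-p|\to0$. Let $J$ be the left-open, right-closed interval between $p$ and $u$. Put $\ell=\lceil2\log(1/\epsilon)/\log(1/r)\rceil$, and let $U^\dagger$ be $U$ with $\xi_{-\ell+1},\dots,\xi_0$ resampled. Resampling one innovation at a time and using stationarity shows that
$$Z:=\sum_{t>-\ell}\big(\mathbf 1\{U_t\in J\}-\mathbf 1\{U_t^\dagger\in J\}\big)\in d\mathbb Z\quad\text{a.s.}$$
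The event $\{U_0\in J\}$ has probability $\epsilon$. On it, $Z=1$ unless one of the following occurs.

- *Some $U_t$ with $0<|t|\le\ell$ lies in $J$.* By stationarity and (19), the joint probability is at most $4\ell\epsilon^2+2\int_JM_\epsilon$. This is $o(\epsilon)$ because $p$ is good.
- *Some $U_t^\dagger$ with $|t|\le\ell$ lies in $J$.* Replacing $(\xi_i)_{i\le-\ell}$ in $U_0$ by fresh copies makes it independent of $U^\dagger$. By Lemma 7(a) and (5), the joint probability is $O(\ell(\epsilon^2+r^\ell))=o(\epsilon)$.
- *Some summand with $t>\ell$ is nonzero.* This has probability $O(r^\ell)=o(\epsilon)$.

Thus $\mathbb P(Z=1)>0$ for small $\epsilon$, a contradiction. ∎

### A.4 Proof of Theorem 4

**Step 1: the filter.** Let the $Y_t$ be i.i.d. uniform on $[0,1]$. For $a>0$ and $y_0\in[a^2,1-a^2]$, define
$$H_t=\max\{H_{t-1}/2,\ a|Y_t-y_0|^{-1/2}\},\qquad R_t=(H_t-1)_+.$$
The filter emits mean $-R_{t-1}$ and variance $1$, so $S_t=Y_t+R_{t-1}$. Here $H_t$ denotes the stationary solution, which has finite mean. The deployed filter starts from $0$. The update contracts by $1/2$, so (A1) holds.

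For $x\ge1$, we have $\mathbb P(a|Y_t-y_0|^{-1/2}>x)=2a^2/x^2$. Hence the law of $R_t$ does not depend on $y_0$, and $\pi_0:=\mathbb P(R_t=0)\ge1-8a^2/3$. On $(0,1)$, the density of $G$ is $\mathbb P(R_t\le s)\in[\pi_0,1]$.

For small $a$, we may therefore choose $y_0\in[p,p/\pi_0]$ with $G(y_0)=p$. Take $[s_-,s_+]\subset(0,1)$ around $y_0$. Then (A2) holds, and Assumption 2 holds with $B=1/\pi_0$.

**Step 2: the response.** Fix $s\in(s_-,s_+)$ and $j\ge1$. The deployed score $S_j^\circ$ is independent of $\mathcal F_0$ and satisfies $S_j^\circ\le S_j$, with equality if $H_0\le2^{j-1}$. Thus
$$\mathbb P(S_j\le s\mid\mathcal F_0)\le\mathbb P(S_j^\circ\le s)\le G(s)+2^{1-j}\mathbb EH_0.$$
If $H_0\ge2^j$, then $S_j\ge1$ and the conditional probability is zero. Summing over $j$ gives
$$\sum_{j\ge1}\{\mathbb P(S_j\le s\mid\mathcal F_0)-G(s)\}\le2\mathbb EH_0-G(s)\,\#\{j\ge1:2^j\le H_0\}.$$

Given $S_0=s$, the event $R_{-1}=0$ has probability at least $\pi_0$. On that event $Y_0=s$, so $H_0\ge a|s-y_0|^{-1/2}$. Since $|s-y_0|\le|G(s)-p|/\pi_0$, we obtain
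$$b_1(u)\le C-c\log(1/|u-p|)\quad\text{for a.e. }u\in(p_-,p_+).$$
Now $|b_h-b_1|\le h$ and $w_{t_0}$ is bounded, so $\Theta_m\le O(1)-(c/2)\log m$. Apply (3). ∎

### A.5 Proof of Theorem 5

**Step 1: replacing the scores.** Since $t_0\ge\tau$ for large $m$, the following statements hold together with probability $1-O(m^{-2})$.

- Every calibration index satisfies $|U_i^\circ-U_i|\le\eta$ and $|\tilde U_i-U_i|\le\eta$, by Lemma 7.
- No $U_i$ in a fixed small neighbourhood of $p$ is within $2\eta$ of another calibration value $U_j$. This follows from Assumption 2 and a union bound over pairs.
- $\tilde U_{(k_\pm)}=p\pm m^{-1/3}+O(\delta)$, by the Hoeffding bound in A.2.

On this event, every comparison involving a score near the threshold has the same outcome for $S^\circ$ and $\tilde U$. Hence $\hat b=N_1(\hat J)/N_0(\hat J)$, where $\hat J=[\tilde U_{(k_-)},\tilde U_{(k_+)}]$ and
$$N_0(J)=\sum_i\mathbf 1\{\tilde U_i\in J\},\qquad N_1(J)=\sum_i\mathbf 1\{\tilde U_i\in J\}\sum_j\big(\mathbf 1\{\tilde U_{i+j}\le\tilde U_i\}-p\big).$$
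Here $t_0+h\le i\le n-L$, and $j$ ranges as in Algorithm 1.

**Step 2: concentration.** Let $J$ be a subinterval of $J_0=[p-2m^{-1/3},p+2m^{-1/3}]$. The summands of $N_0(J)$ and $N_1(J)$ are $O(L)$-dependent, bounded by $2L$, and nonzero with probability $O(m^{-1/3})$. Bernstein's inequality on residue classes shows that both sums are within $\tilde O(m^{1/3})$ of their means with probability $1-O(m^{-5})$.

To compute the mean of $N_1(J)$, first replace $\tilde U$ by $U$, which costs $\tilde O(m\eta)$ by Assumption 2. Replacing the centring constant $p$ by $U_i$ costs $\tilde O(m^{1/3})$. The lags beyond $L$ are negligible by Lemma 7(b). Thus
$$N_0(J)=m|J|+\tilde O(m^{1/3}),\qquad N_1(J)=m\int_Jb_h+\tilde O(m^{1/3}).$$

Take a union bound over intervals with endpoints in $\mathbb Z/m$. Each grid cell then contains $\tilde O(m^{1/3})$ points, so both estimates also hold at the random interval $\hat J$. Since $|\hat J|\sim2m^{-1/3}$, with probability $1-O(m^{-2})$ we have
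$$|\hat b-b_h(p)|\le\epsilon_m:=m^{1/3}\int_{J_0}|b_h-b_h(p)|+\tilde O(m^{-1/3}).$$

**Step 3: monotonicity in the rank.** On this event, $\hat k$ lies between $\lfloor x_-+V\rfloor$ and $\lfloor x_++V\rfloor$, where $x_\pm=(m+1)p-b_h(p)\pm\epsilon_m$. These two ranks are independent of the data and have means $x_\pm$. The coverage event is increasing in the rank, so (3) gives
$$\big|\mathbb P\{S_T^\circ\le S^\circ_{(\hat k)}\}-p\big|\le\frac{\epsilon_m+|\Theta_m-b_h(p)|}{m+1}+\tilde O(m^{-3/2}).$$
The warm-up term is negligible because $t_0\ge\log^2m$. The numerator is therefore $o(1)$ at a Lebesgue point, and $\tilde O(m^{-1/3})$ under the Lipschitz condition. ∎

### A.6 Proof of Proposition 6

Under the emitted Gaussian law, the root score has a chi distribution that does not depend on the past. By the inequalities of Pinsker and Jensen, the conditional CDF of $S_j$ given the observable past is within expected sup-distance $\sqrt{\varepsilon_{\rm NLL}/2}$ of that distribution.

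Averaging gives the same bound for the conditional CDF given $S_0$, and for $G$. Together with Lemma 7(b),
$$\int_{p_-}^{p_+}|\beta_j|\le\min\{\sqrt{2\varepsilon_{\rm NLL}},\ Cr^j\},\qquad j\ge1.$$
Summing over $j$ proves the claim. ∎
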